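# The limits of sparsifying weighted cuts in directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Meilă and Pentney expressed the weighted cut of a directed graph through a symmetric matrix, which lets methods for symmetric data be applied to link data. We determine how far this extends to sparsification, the step that reduces symmetric clustering to nearly linear size. For every choice of volume weights on $n$ nodes, we bound the worst-case number of arcs needed to preserve the weighted cut of all clusterings within $1\pm\varepsilon$. For large $n$ and small $\varepsilon$, the upper and lower bounds differ by a factor $O(\sqrt{\log n})$, and by a constant factor when $\varepsilon$ is polynomially small. Every weighting needs $\Omega(n^{3/2})$ arcs, and the average cut attains this exponent. The lower bound also holds, in bits, for arbitrary data structures. Finally, finding a constant-factor optimal two-way clustering in one pass takes $\Omega(n^{3/2})$ bits of memory for the average cut, and $\Omega(n^2)$ bits for the cut normalized by out-degrees.

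## 1 Introduction

Clustering by graph cuts scales to large symmetric data because most affinities can be discarded. Every symmetric affinity matrix on $n$ nodes can be replaced by one with $O(n/\varepsilon^2)$ non-zero entries, without changing any cut by more than a factor $1\pm\varepsilon$ [3, 4]. This preserves the normalized cut and the average cut of every clustering. One can therefore cluster from a summary of nearly linear size, collected in one pass [1] or from several sites [6].

For asymmetric affinities, Meilă and Pentney [13] introduced the weighted cut $WCut$. It divides the weight leaving each cluster by a user-chosen volume. They wrote $WCut$ as a sum of Rayleigh quotients of a symmetric matrix $H(B)$, and concluded that the directed and undirected problems are qualitatively alike. Their algorithm uses the whole matrix. Can it too be improved to work from a summary of nearly linear size?

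Existing results do not decide this. Preserving all directed cuts takes $\Omega(n^2)$ arcs [5]. But $WCut$ also charges for the arcs that *enter* a cluster, at a discount that depends on its volume, and these charges can hide sampling errors.

Here we show that no such summary preserves $WCut$, and we find the size that is needed, up to a factor $O(\sqrt{\log n})$, for every choice of volume weights. For the average cut and polynomially small $\varepsilon$, it is
$$\Theta\big(\min\{n^2,\ n^{3/2}\sqrt{\log n}/\varepsilon\}\big).$$
Apart from the logarithm, the second term is the geometric mean of the undirected bound $n/\varepsilon^2$ and the directed bound $n^2$.

We then consider coarser goals, for two criteria of [13] on 0/1 matrices. Among summaries of nearly linear size, the naive symmetrization $A+A^T$ has the best worst-case distortion, up to polylogarithmic factors. Even finding one good clustering in one pass takes polynomially more memory than it does for symmetric data.

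## 2 Sparsifiers of the Weighted Cut

Let $A$ be a non-negative $n\times n$ matrix, with $A_{ij}$ the weight of the arc from $i$ to $j$. As in [13], row weights are absorbed into $A$. Given volume weights $T_i>0$, put $\mu_i=T_i/\sum_jT_j$ and $\mu(S)=\sum_{i\in S}\mu_i$. Write
$$A(X,Y)=\sum_{i\in X,\,j\in Y}A_{ij},\qquad \mathrm{out}_A(S)=A(S,S^c),\qquad \mathrm{in}_A(S)=A(S^c,S).$$
Up to the constant factor $\sum_jT_j$, the weighted cut of a clustering $\mathcal C=\{C_1,\dots,C_K\}$ is
$$WCut_A(\mathcal C)=\sum_{k=1}^K\frac{\mathrm{out}_A(C_k)}{\mu(C_k)}.\tag{2.1}$$
We will use two consequences. First,
$$\sum_k\mathrm{in}_A(C_k)=\sum_k\mathrm{out}_A(C_k)\le WCut_A(\mathcal C).\tag{2.2}$$
Second, with $\kappa(S)=\mu(S)/(1-\mu(S))$,
$$g_A(S):=\mu(S)\,WCut_A(\{S,S^c\})=\mathrm{out}_A(S)+\kappa(S)\,\mathrm{in}_A(S).\tag{2.3}$$

An *$\varepsilon$-sparsifier* of $A$ is a non-negative $n\times n$ matrix $\tilde A$ such that
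$$|WCut_{\tilde A}(\mathcal C)-WCut_A(\mathcal C)|\le\varepsilon\, WCut_A(\mathcal C)$$
for all clusterings, with any $K$ and the same $T$. It may use arcs that are absent from $A$. Let $\mathrm{sp}_T(\varepsilon)$ be the least number of non-zero entries that suffices for every $A$.

A *sketch* is any encoding of $A$ in bits from which a decoder that knows $T$ estimates $WCut_A$. Encoder and decoder may share randomness. The sketch has *accuracy* $\varepsilon$ if, with probability at least $2/3$, all its estimates are correct within $1\pm\varepsilon$. It has *distortion* $\alpha$ if, with the same probability, all lie between $WCut_A$ and $\alpha\,WCut_A$.

Number the nodes so that $\mu_1\le\dots\le\mu_n$, and define
$$Q_m=\sum_{i>m}\frac1{\mu_i},\qquad N_T(\lambda)=\min_{0\le m\le n}\Big\{mn+\sqrt{\lambda nQ_m}\Big\}.\tag{2.4}$$

**THEOREM 2.1.** *There are absolute constants $c,C,n_0>0$ such that, for all $n\ge n_0$, all $0<\varepsilon\le e^{-16}$ and all $T$,*
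$$c\,N_T\Big(\frac{\ln(1/\varepsilon)}{\varepsilon^2}\Big)\ \le\ \mathrm{sp}_T(\varepsilon)\ \le\ C\,N_T\Big(\frac{\ln n}{\varepsilon^2}\Big).$$
*The left side is also a lower bound on the number of bits in a sketch of accuracy $\varepsilon$. Both lower bounds hold for acyclic 0/1 matrices and $K=2$.*

Sections 3 and 4 give the proof. We have $N_T(t\lambda)\le\sqrt t\,N_T(\lambda)$ for $t\ge1$. So the two sides differ by $O(\sqrt{\log n})$, and by a constant if $\varepsilon\le n^{-\gamma}$ for a fixed $\gamma>0$. Throughout, $n$ is sufficiently large.

**2.1 Examples of weightings** The Cauchy–Schwarz inequality gives $Q_m\ge(n-m)^2$. Considering $m\ge n/2$ and $m<n/2$ separately, we get
$$\tfrac12\min\{n^2,\ n^{3/2}\sqrt\lambda\}\ \le\ N_T(\lambda)\ \le\ n^2.\tag{2.5}$$
For the *average cut*, $T=\mathbf 1$, the choices $m=0$ and $m=n$ give $N_T(\lambda)\le\min\{n^2,n^{3/2}\sqrt\lambda\}$. Thus uniform weights are the easiest case, up to a factor 2.

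Skewed weights cost more. If the $j$-th largest weight is proportional to $j^{-\gamma}$ for a fixed $\gamma>1$, then $N_T(1)=\Theta(\min\{n^2,n^{1+\gamma/2}\})$. The criterion $WNCut$ of [13] takes $T=D$, the out-degrees of $A$. We treat it in section 5.

## 3 A lower bound for sparsifiers and sketches

The hard graphs are disjoint unions of bipartite blocks $U_j\times V_j$, with all arcs going from $U_j$ to $V_j$. Three values of $WCut$ will reveal the weight of a thin rectangle inside a block. We first record two standard counting facts. The first is the argument of Kővári, Sós and Turán [12].

**LEMMA 3.1.** *Suppose that $|U_j|\ge32\ell$ and $|V_j|=b$ for all $j$. Any set $E$ holding at least $1/8$ of the positions in the blocks contains a rectangle $X\times Y$ inside one block, with $|X|=\ell$ and $|Y|\ge b/32^{\ell+1}$.*

*Proof.* Some block, with $a$ rows, has density at least $1/8$. At least $b/16$ of its columns contain at least $a/16$ positions of $E$. For each such column, a random set of $\ell$ rows meets it only in $E$ with probability at least $(1/16-\ell/a)^\ell\ge32^{-\ell}$. Take a set of rows that does at least as well as the average. ∎

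**LEMMA 3.2.** *Consider matrices indexed by $\{0,1\}^M$, all with the same $T$. Suppose that no set of estimates is valid for two matrices whose indices differ in more than $M/4$ places. Then a sketch needs at least $M/8-1$ bits.*

*Proof.* Fix the randomness so that the sketch succeeds on at least $2/3$ of the matrices. Those served by one encoding lie in a Hamming ball of radius $M/4$. By Hoeffding's inequality, such a ball holds at most a fraction $e^{-M/8}$ of the cube. So at least $\frac23e^{M/8}$ encodings occur. ∎

**PROPOSITION 3.3. (The lower bound)** *Let $\varepsilon\le e^{-16}$, $\lambda=\varepsilon^{-2}\ln(1/\varepsilon)$ and $N=N_T(\lambda)$. To preserve the two-way cuts of acyclic 0/1 matrices within $1\pm\varepsilon$, a sparsifier needs $\Omega(N)$ entries and a sketch needs $\Omega(N)$ bits.*

*Proof.* We may assume $\varepsilon\ge1024/\sqrt n$. At that value the claimed bound is already $\Omega(n^2)$ by (2.5), and decreasing $\varepsilon$ only makes the task harder. Set
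$$b=\Big\lfloor\frac N{256n}\Big\rfloor,\qquad \ell=\Big\lfloor\frac{\ln(1/\varepsilon)}8\Big\rfloor,\qquad r=\lceil9\varepsilon b\rceil.$$
By (2.5), $b\le n/256$ and $\varepsilon^2b\ge\min\{\varepsilon^2n,\varepsilon\sqrt n\}/1024\ge1$. Also $\ell/\varepsilon^2\ge\lambda/16$ and $32^{-\ell}\ge\sqrt\varepsilon$. Hence
$$r\le10\varepsilon b\le b/32^{\ell+1}.$$

*The blocks.* Let $V_j=\{(j-1)b+1,\dots,jb\}$ for $1\le j\le\lfloor n/(2b)\rfloor$. The rows will come from the $\lfloor n/4\rfloor$ nodes that follow node $\lfloor n/2\rfloor$. Since $\mu_i\le1/(n-i+1)$, columns have weight at most $2/n$ and rows have weight at most $4/n$. Block $j$ will receive at most
$$x_j=\frac{\ell}{400\,\varepsilon^2b\,\mu_{jb}}$$
rows. Note that $x_j\ge64\ell$.

We check that the blocks have room for all the rows. The numbers $1/\mu_i$ are non-increasing, so
$$\sum_j\frac1{\mu_{jb}}\ \ge\ \frac1b\sum_{b<i\le n/2}\frac1{\mu_i}\ \ge\ \frac{Q_b}{3b}.$$
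Taking $m=b$ in (2.4) and using $bn\le N/2$ gives $Q_b\ge N^2/(4\lambda n)\ge16384\,b^2n/\lambda$. Therefore
$$\sum_j\lfloor x_j\rfloor\ \ge\ \frac12\sum_jx_j\ \ge\ \frac{\lambda Q_b}{38400\,b^2}\ \ge\ \frac n4.$$
Give $\lfloor x_j\rfloor$ rows to each block in turn until the rows run out. Discard any block with fewer than $32\ell$ rows. At least $n/5$ rows remain, so the blocks have $M\ge nb/5=\Omega(N)$ positions in all.

*Reading a rectangle.* Let $X\times Y$ be an $\ell\times r$ rectangle in block $j$, which has $a$ rows, and let $S=X\cup Y$. Then $\mu(S)\le4\ell/n+r\mu_{jb}\le1/2$. Since $a\le\min\{n/4,x_j\}$,
$$\kappa(S)\,ar\ \le\ 2\ell r+200\,\varepsilon^2b^2\mu_{jb}\,a\ \le\ \ell b.\tag{3.6}$$
For any non-negative matrix $G$, define
$$\Delta_G=g_G(X)+\frac{\kappa(S)}{\kappa(Y)}\,g_G(Y)-g_G(S).\tag{3.7}$$
Expanding with (2.3) gives
$$\begin{aligned}\Delta_G={}&(1+\kappa(S))\big(G(X,Y)+G(Y,X)\big)\\&+\Big(\frac{\kappa(S)}{\kappa(Y)}-1\Big)\mathrm{out}_G(Y)-\big(\kappa(S)-\kappa(X)\big)\,\mathrm{in}_G(X).\end{aligned}\tag{3.8}$$
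Suppose that $G$ is a 0/1 matrix supported on the blocks. Then $\Delta_G=(1+\kappa(S))\,G(X,Y)$. By (3.6), the three terms of (3.7) have absolute values at most $\ell b$, $\ell b$ and $2\ell b$. Estimates of accuracy $\varepsilon$ therefore determine $\Delta_G$ within $\pm4\varepsilon\ell b$.

*Sketches.* Let two such matrices $A,A'$ differ in more than $M/4$ positions. After exchanging them if necessary, Lemma 3.1 gives an $\ell\times r$ rectangle on which $A=1$ and $A'=0$. Then $\Delta_A-\Delta_{A'}\ge\ell r>8\varepsilon\ell b$, so no estimates are valid for both. Lemma 3.2 gives $\Omega(M)$ bits.

*Sparsifiers.* Let $A$ equal 1 on all $M$ positions and 0 elsewhere. Suppose that an $\varepsilon$-sparsifier $\tilde A$ has at most $M/2$ non-zero entries. By Lemma 3.1 it vanishes on some $\ell\times r$ rectangle $X\times Y$. The cuts that isolate one node give
$$\mathrm{out}_{\tilde A}(Y)\le\sum_{v\in Y}g_{\tilde A}(\{v\})\le(1+\varepsilon)\sum_{v\in Y}\kappa(\{v\})\,a\le4a\,\mu(Y).$$
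In (3.8), drop the last term and use $\tilde A(Y,X)\le\mathrm{out}_{\tilde A}(Y)$ and $1+1/\kappa(Y)=1/\mu(Y)$. Together with (3.6) and $\varepsilon^2b\ge1$, this yields
$$\Delta_{\tilde A}\le\frac{\kappa(S)}{\mu(Y)}\,\mathrm{out}_{\tilde A}(Y)\le4\kappa(S)\,a\le\frac{4\ell b}{r}\le\varepsilon\ell b.$$
But $\Delta_{\tilde A}\ge\Delta_A-4\varepsilon\ell b\ge5\varepsilon\ell b$, a contradiction. ∎

## 4 Attaining the bound by sampling

Undirected sparsification keeps enough edges in every cut. We also keep enough arcs into and out of every node, with more for the light nodes. For use in section 5, we work with arbitrary positive node weights $\nu_i$ and an accuracy $0<\delta\le1$.

Loops cross no cut and are dropped. Let $Q=\sum_i1/\nu_i$, summed over the nodes that meet an arc, and put
$$\theta=\min\Big\{1,\ \frac1\delta\sqrt{\frac{n\ln n}{Q}}\Big\},\qquad d=\frac{\ln n}{\delta^2\theta},\qquad \tau_i=2d+\frac{2\theta}{\nu_i}.\tag{4.9}$$
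A *test* of an arc set $E$ is a non-empty subset of one of three kinds:

- all arcs of $E$ leaving a node $i$, with threshold $\tau_i$;
- all arcs of $E$ entering a node $i$, with threshold $\tau_i$;
- all arcs of $E$ between a set and its complement, in both directions, with threshold $d$.

Arc weights *pass* a test if their sum over it is at least its threshold. An arc $ij$ is *descending* if $\nu_j\le\nu_i$, and *ascending* otherwise.

**ALGORITHM 4.1. (Algorithm SparseWCut)**

Input: affinity matrix $A$, weights $\nu$, accuracy $\delta$. Run the following steps separately on the descending and the ascending arcs, and add the results.

1. Let $E_0$ be the set of arcs and $w$ their least weight. Put $q_0=0$ and $c_0(e)=1$. For $s\ge1$, put $q_s=2^{s-1}w$ and $c_s(e)=\min\{1,A_e/q_s\}$.
2. For $s=1,2,\dots$, start from $E_{s-1}$ and delete the arcs of a test that $c_s$ fails, as long as there is one. Call the result $E_s$. Stop when it is empty.
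3. For $e\in E_s\setminus E_{s+1}$, set $p_e=c_s(e)$.
4. Draw independent $Z_e\sim\mathrm{Bernoulli}(p_e)$ and output $\tilde A_e=Z_eA_e/p_e$.

Failed tests can be found by minimum cut computations, so the algorithm runs in polynomial time.

**PROPOSITION 4.2. (The sampling bound)** *With probability at least $2/3$, the output has $O(\delta^{-2}n\ln n+\delta^{-1}\sqrt{nQ\ln n})$ non-zero entries and satisfies, for every $S$,*
$$|\mathrm{out}_{\tilde A}(S)-\mathrm{out}_A(S)|\le51\,\delta\,\big(\mathrm{out}_A(S)+\min\{1,\nu(S)\}\,\mathrm{in}_A(S)\big).$$

The main step concerns a single level $E_s$. In the next lemma, $p$ and $\xi=Z-p$ are regarded as matrices supported on $E$.

**LEMMA 4.3.** *Let the arcs of $E$ be all descending or all ascending, and let the weights $p_e\in(0,1]$ pass every test of $E$. With probability $1-O(n^{-3})$, every $S$ satisfies*
$$|\xi(S,S^c)|\le51\,\delta F,\qquad F=\mathrm{out}_p(S)+\min\{\theta,\nu(S)\}\,\mathrm{in}_p(S).$$

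*Proof.* Fix a set $W$ of arcs and $x>0$. By the inequalities of Bernstein and Hoeffding, each of
$$|\xi(W)|\le\delta\,p(W)+2x/\delta,\qquad|\xi(W)|\le\sqrt{|W|\,x/2}$$
fails with probability at most $2e^{-x}$.

There are at most $n^{2z}$ pairs of node sets with $|X|+|Y|=z$. Take $x=5z\ln n$ and recall that $\ln n=\delta^2\theta d$. With probability $1-O(n^{-3})$, all pairs satisfy
$$|\xi(X,Y^c)|\le\delta\,p(X,Y^c)+10\,\delta\theta d\,(|X|+|Y|),\tag{4.10}$$
$$|\xi(X,Y)|\le2\delta\sqrt{\theta d\,|X|\,|Y|\,(|X|+|Y|)}.\tag{4.11}$$

*Sets with $\nu(S)\ge\theta$.* We use the cut counting theorem [11]: for an integer $a\ge1$, a connected weighted undirected graph on at most $n$ nodes has at most $n^{2a}$ cuts of weight at most $a$ times the minimum.

Ignoring directions, each component of $E$ has minimum cut at least $d$. For a cut of weight $y$ in a component, apply Bernstein's inequality to each direction with $x=6\lceil y/d\rceil\ln n\le12(y/d)\ln n$. The total failure probability is $O(n^{-3})$. Summing over the components gives
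$$|\xi(S,S^c)|\le\delta\,\mathrm{out}_p(S)+24\,\delta\theta\,\big(\mathrm{out}_p(S)+\mathrm{in}_p(S)\big)\le25\,\delta F.$$

*Sets with $\nu(S)<\theta$.* Let $X$ be the nodes of $S$ with an outgoing arc, and $Y$ those with an incoming arc. Then $\xi(S,S^c)=\xi(X,Y^c)$ and $\mathrm{out}_p(S)=p(X,Y^c)$. We claim that
$$\theta d\,|X|\le F,\qquad\theta\,|Y|\min\{|Y|,d\}\le4F,\qquad d\,|X|\le F\ \text{ if }|Y|\le d.\tag{4.12}$$
Define
$$X'=\{i\in X:p(i,S^c)\ge d\},\qquad Y'=\{j\in Y:p(S^c,j)\ge\theta/\nu_j\}.$$
Then $d|X'|\le\mathrm{out}_p(S)$ and, by Cauchy–Schwarz,
$$\nu(S)\,\mathrm{in}_p(S)\ \ge\ \theta\,\nu(S)\sum_{j\in Y'}\frac1{\nu_j}\ \ge\ \theta\,|Y'|^2.\tag{4.13}$$
Each $i\in X$ has out-degree at least $2d$, of which at most $|Y|$ stays in $S$. So $X'=X$ when $|Y|\le d$, which proves the third claim. For the other two, observe that $S$ contains fewer than $\theta/\nu_i$ nodes of weight at least $\nu_i$, for every $i$.

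Suppose the arcs are descending. Each $j\in Y$ then receives at most $\theta/\nu_j$ from $S$. So $Y'=Y$, and (4.13) gives the second claim. Each $i\in X\setminus X'$ has at least $d$ out-neighbors in $Y$, none heavier than $i$. Thus $\nu_i\sum_{j\in Y}1/\nu_j\ge d$. Summing over these $i$ and using (4.13) gives $\theta d\,|X\setminus X'|\le\nu(S)\,\mathrm{in}_p(S)$. Adding $\theta d|X'|\le\mathrm{out}_p(S)$ proves the first claim.

Suppose the arcs are ascending. Each $i\in X$ then sends at most $\theta/\nu_i$ into $S$, so $p(i,S^c)\ge\max\{d,p(i,S)\}$. Hence $X'=X$, which gives the first claim, and also $p(S,S)\le\mathrm{out}_p(S)$. Each $j\in Y\setminus Y'$ receives at least $d$ from $S$, so $d\,|Y\setminus Y'|\le\mathrm{out}_p(S)$. One of $Y'$ and $Y\setminus Y'$ holds at least half of $Y$. The second claim follows from (4.13) in the first case and from the last inequality in the other.

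It remains to apply (4.12). If $|Y|>d$, then (4.10) gives $|\xi(X,Y^c)|\le(1+10+40)\,\delta F$.

If $|Y|\le d$, write $\xi(X,Y^c)=\xi(X,[n])-\xi(X,Y)$. We have $p(X,[n])\le\mathrm{out}_p(S)+|X||Y|\le2F$. So (4.10), for the pair $(X,\emptyset)$, bounds the first term by $12\,\delta F$. By (4.11), the second term is at most
$$2\delta\sqrt{d|X|\,\big(\theta|X||Y|+\theta|Y|^2\big)}\le2\delta\sqrt{F\cdot5F}\le5\,\delta F.\qquad∎$$

*Proof of Proposition 4.2.* Consider either class of arcs. The outgoing arcs of a node are deleted as a test at most once, and likewise its incoming arcs. Each deletion of a cut increases the number of components, so there are fewer than $n$ of these. Since $c_s\le2c_{s+1}$, the arcs of a deleted test have total $p$-weight at most twice its threshold. Hence
$$\sum_ep_e\le2\,(5nd+4\theta Q).$$
By (4.9) and Markov's inequality, the size bound holds with probability at least $3/4$.

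Next, $p$ passes every test $W$ of $E_s$ for $s\ge1$. To see this, let $s'$ be the last level that meets $W$. Then $W\cap E_{s'}$ is a test of $E_{s'}$ with the same threshold, and $p=c_{s'}$ on it. There are at most $3n$ distinct non-empty sets $E_s$ in each class. So the conclusion of Lemma 4.3 holds for all of them with probability $1-O(n^{-2})$.

Finally, an arc $e\in E_s\setminus E_{s+1}$ satisfies $\tilde A_e-A_e=q_s\xi_e$ and $q_sp_e\le A_e$. Within each class we therefore have, entry by entry,
$$\tilde A-A=\sum_{s\ge1}(q_s-q_{s-1})\,\xi|_{E_s},\qquad\sum_{s\ge1}(q_s-q_{s-1})\,p|_{E_s}\le A.$$
Sum the bounds of Lemma 4.3 with these coefficients, and add the two classes. ∎

*Proof of Theorem 2.1.* The lower bounds are Proposition 3.3. For the upper bound, let $\lambda=\varepsilon^{-2}\ln n$. If $\lambda>n$, then $\tilde A=A$ suffices by (2.5).

Otherwise let $m$ attain the minimum in (2.4). Keep unchanged the at most $2mn$ arcs that meet nodes $1,\dots,m$. Apply Proposition 4.2 to the remaining arcs, with $\nu=\mu$ and $\delta=\varepsilon/102$. By (2.2), the error on any clustering is at most
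$$51\,\delta\Big(WCut_A(\mathcal C)+\sum_k\mathrm{in}_A(C_k)\Big)\le\varepsilon\,WCut_A(\mathcal C).$$
The size is $O(mn+n\lambda+\sqrt{\lambda nQ_m})$. This is $O(N_T(\lambda))$, because $n\lambda\le n^{3/2}\sqrt\lambda\le2N_T(\lambda)$. ∎

## 5 Coarse summaries and one-pass clustering

One might hope to save space by accepting a large distortion, or by asking only for one good clustering. In this section $A$ is a 0/1 matrix with positive out-degrees. We treat two criteria together, setting $\rho=n$ for the average cut and $\rho=n^2$ for $WNCut$. In both cases $\mu_i\ge1/\rho$.

Both lower bounds use the following *choice graphs*, with integer parameters $t,h$ and $b=th\le n/16$. There are $\lfloor n/(8b)\rfloor$ disjoint blocks $U_j\times V_j$, with $|U_j|=|V_j|=b$. They use at most $n/4$ nodes and have at least $n/16$ rows in all. Each $V_j$ is divided into $t$ groups of $h$ nodes. Each $u\in U_j$ has an arc to exactly one node of each group, and $\Gamma(u)$ denotes these $t$ nodes.

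**PROPOSITION 5.1.** *For $9\le\alpha\le\rho/1024$, a sketch of distortion $\alpha$ needs $\Omega(n\sqrt{\rho/\alpha})$ bits, and $O(n\sqrt{\rho/\alpha}\,\log^2n)$ bits suffice.*

*Proof.* Take $h=2$ and $t=\lfloor\sqrt{\rho/\alpha}/32\rfloor$. Put a loop on every node of each $V_j$. Put a complete directed graph, with loops, on the nodes outside the blocks. The resulting matrices share the same $T$ and are indexed by $M\ge nt/16$ binary choices.

If $A$ and $A'$ differ in more than $M/4$ choices, then some row $u$ has $|\Gamma(u)\setminus\Gamma'(u)|>t/4$. The set $S=\{u\}\cup\Gamma'(u)$ has $\mu(S)\le2b/\rho\le1/2$. Hence
$$g_A(S)>t/4,\qquad g_{A'}(S)\le\frac{4b}\rho\cdot bt\le\frac t{64\alpha}.$$
Lemma 3.2 gives the lower bound.

For the upper bound, take $\delta=1/408$ and store two successful outputs of Algorithm 4.1. The first is for $A$ with $\nu=\alpha\mu/9$. The second is for $A+A^T$ with all node weights 1; it estimates $\partial(S)=\mathrm{out}_A(S)+\mathrm{in}_A(S)$ within $1\pm1/4$. Together they have $O(n\sqrt{\rho/\alpha}\,\log n)$ entries, each an integer of $O(\log n)$ bits. By Proposition 4.2, they estimate
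$$\Phi=\sum_k\frac{\mathrm{out}_A(C_k)+\min\{1,\nu(C_k)\}\,\partial(C_k)}{\mu(C_k)}$$
within $1\pm1/2$. By (2.2), $WCut_A\le\Phi\le(1+2\alpha/9)\,WCut_A$. Twice the estimate thus has distortion at most $3+2\alpha/3\le\alpha$. ∎

In particular, a sketch of $n\operatorname{polylog}n$ bits has distortion at least $\rho/\operatorname{polylog}n$. On the other hand, (2.2) gives
$$WCut_A\le WCut_{A+A^T}\le(1+\rho)\,WCut_A$$
for the same $T$, and $A+A^T$ has a sparsifier of nearly linear size. So at this size no summary improves on naive symmetrization by more than a polylogarithmic factor in the worst case. This includes every encoding of the matrix $H(B)$.

**PROPOSITION 5.2.** *Fix $\alpha\ge1$. Suppose an algorithm reads the arcs once, in arbitrary order, and outputs with probability at least $2/3$ a two-way clustering whose cost is within a factor $\alpha$ of the minimum. Then it uses $\Omega(n\sqrt\rho)$ bits of memory, whatever its running time. The constant depends on $\alpha$.*

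*Proof.* Take $h=\lceil24\alpha\rceil$ and $t=\lfloor\sqrt{\rho/\alpha}/(16h)\rfloor$, so that $\alpha b^2/\rho\le1/256$. The stream begins with a uniformly random choice graph.

For a row $u\in U_j$, let $R=[n]\setminus(V_j\cup\{u\})$. Consider the continuation that adds

- all arcs between distinct nodes of $R$, except those in a block $U_i\times V_i$;
- an arc from every node of $V_j$ to $u$;
- all arcs from $b$ fixed nodes outside the blocks to $V_j$.

This continuation does not depend on the random choices. We compute costs with the unnormalized weights $T$, which satisfy
$$\rho/2\le T(R)\le T([n])\le\rho,\qquad T(V_j\cup\{u\})\le2b.$$

Suppose a clustering splits $R$. Some cluster contains $z$ nodes of $R$, with $1\le z\le|R|/2$. Each of them sends at least $|R|/2-b\ge n/4$ arcs out of the cluster, whose volume is at most $2zn$. So the cost is at least $1/8$.

Otherwise one cluster $S$ lies in $V_j\cup\{u\}$. If $u\notin S$, the cost is at least $\mathrm{out}(S)/T(S)=1$. If $S=\{u\}\cup Y$, then $\mathrm{out}(S)=|\Gamma(u)\setminus Y|$ and $b|Y|\le\mathrm{in}(S)\le b+2b|Y|$. The cost is then at least
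$$\frac{|\Gamma(u)\setminus Y|}{2b}+\frac{b\,|Y|}\rho.\tag{5.14}$$
The choice $Y=\Gamma(u)$ costs at most $6bt/\rho$.

A successful output therefore costs at most $6\alpha bt/\rho<1/8$, so it has the last form. By (5.14),
$$|Y|\le6\alpha t\le b/4,\qquad|\Gamma(u)\setminus Y|\le12\alpha b^2t/\rho\le t/2.$$
For a fixed $Y$ with $|Y|\le b/4$, the overlap $|\Gamma(u)\cap Y|$ is a sum of $t$ independent indicators, with mean at most $t/4$. By Hoeffding's inequality, at most a fraction $e^{-t/8}$ of the possible sets $\Gamma(u)$ have overlap at least $t/2$.

Let $W$ be the memory after the choice graph has been read, together with the algorithm's random bits. For each $u$, the output on the continuation is a function of $W$. Conditioning on whether it succeeds shows that, in nats,
$$I(\Gamma(u);W)\ge\tfrac23\cdot\tfrac t8-\ln2.$$
The sets $\Gamma(u)$ are independent of each other and of the random bits. So the memory holds at least $\frac n{16}(\frac t{12}-\ln2)=\Omega(n\sqrt\rho)$ nats. ∎

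Both exponents are optimal. For $WNCut$, $n^2$ bits store the graph. For the average cut, $WCut$ is linear in $A$, so the sparsifiers of Theorem 2.1 can be merged and sparsified again along a binary tree. This standard procedure uses $n^{3/2}\operatorname{polylog}n$ bits for any fixed $\alpha>1$, with exhaustive search at the end. On symmetric data the same procedure uses $n\operatorname{polylog}n$ bits.

## 6 Relationship with other work

If every node has equal in-degree and out-degree, then $\mathrm{out}_A=\mathrm{in}_A$, and [3] applied to $(A+A^T)/2$ gives $O(n/\varepsilon^2)$ entries. This covers the criteria in [13] that weight the rows of a transition matrix by its stationary distribution. Spectral sparsifiers for such Eulerian graphs were introduced in [8]. Our results concern general $A$, for which we know of no earlier sparsifier of $WCut$ with $o(n^2)$ arcs.

The closest work concerns $\beta$-balanced graphs, in which the two directions of every cut differ by a factor of at most $\beta$. They have cut sparsifiers with $O(\beta n\log n/\varepsilon^2)$ arcs [5, 10]. Cheng et al. [7], building on [2, 5], proved a lower bound of $\Omega(\beta n/\varepsilon^2)$ bits when $\beta/\varepsilon^2\le n/2$. Cen et al. [5] also bound the sampling error on each cut of an arbitrary graph in terms of the balance of that cut. For $WCut$, that guarantee calls for $\beta$ of order $1/\mu_1\ge n$, and so saves nothing.

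We borrow from these works in three places. The decomposition into levels adapts that of Benczúr and Karger [4]. The case $\nu(S)\ge\theta$ of Lemma 4.3 is the argument of [5]. Unions of dense bipartite blocks are the hard instances in [5, 7]. The new elements are the volume-dependent node tests, the analysis of light sets in (4.12), and the fitting of block shapes to $T$. The thin rectangles of Lemma 3.1 supply the factor $\sqrt{\ln(1/\varepsilon)}$, which makes the bounds meet for polynomially small $\varepsilon$.

Das, De and Sun [9] sparsify directed graphs to nearly linear size while preserving bipartite-like clusters, which is a different objective. Yoshida [14] finds an $n^{3/2}$ threshold for the nonlinear Laplacian of simple Eulerian graphs. That phenomenon is also different, since on Eulerian graphs $WCut$ needs only $O(n/\varepsilon^2)$ entries.

## 7 Conclusions and Future Work

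The weighted cut has an exact description by a symmetric matrix, but it does not inherit the compressibility of symmetric data. The worst-case size of its sparsifiers is governed by the volume weights through $N_T$, with exponents ranging from $3/2$ to $2$. For the average cut and $WNCut$, the same exponents govern the memory needed to find a good clustering in one pass.

For constant $\varepsilon$, our bounds remain a factor $\sqrt{\log n}$ apart. We do not know whether $\ln n$ can be replaced by $\ln(1/\varepsilon)$ in the upper bound of Theorem 2.1. It is also open whether a few additional passes over the data bring the memory down to nearly linear.
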